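# Learning a Human Model Once for All Tasks: A Dichotomy for Human Robot Collaboration with Linear Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many observations of a worker are needed to allocate persistent tasks near-optimally between the worker and a robot. The system is the parallel composition of a human model, with known transition graph and unknown probabilities, and a known context of size $N$. The context consists of the task, the robot and the automaton of a linear temporal logic formula about them. The objective is the average cost per cycle. We prove a dichotomy. For some graphs, which we call reusable, $O(\epsilon^{-2}\log(1/\delta))$ observations yield $\epsilon$-optimal policies, with confidence $1-\delta$, for all contexts at once, whatever their size or mixing time. For every other graph, $\Theta(N^2\epsilon^{-2}\log(1/\delta))$ observations are necessary and sufficient, once each type of action has enough instances. Reusability is decidable: it is the absence of two finite patterns in the graph. The trust and fatigue models of Wu, Hu and Lin are reusable, and deleting one edge destroys the property.

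**Note to Practitioners.** Experiments with people are expensive, and production tasks change often. This paper gives a test, applied to the diagram of a human model before any data are collected, that tells whether one calibration can serve every future task. If the test succeeds, the amount of data does not depend on the task, and planning against the worst model consistent with the data is near-optimal. If it fails, some large tasks need much more data under any method. The results assume that the robot model is known and that the controller observes the worker's state. The general constants are conservative.

## I. Introduction

### A. Background and Motivation

Wu, Hu and Lin [1] model a collaborative assembly cell as a parallel composition of Markov decision processes (MDPs) for the task, the robot, and the worker's trust and fatigue. The transition graph is known and the probabilities are learned. The controller observes every component, must satisfy a linear temporal logic (LTL) formula, and minimizes the average cost per cycle (ACPC). Their sample bound is polynomial in the size of the composed system and in a mixing time that must be supplied in advance.

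Both quantities describe the whole system, whereas the expensive data concern only the worker. A trust model may have three levels, while the task and the automaton are very large and change with each product. One would like to measure the worker once and use the result for every task.

This is not always possible. A large task can magnify a small estimation error even though it never sees the worker's state, because the controller sees that state and its actions carry the information into the task. This paper determines which human models allow such magnification and how large it can be.

### B. Relevant Work

For known models, ACPC optimization under LTL constraints is treated in [2], [3]. For unknown models, general LTL objectives admit no sample bound without further information [4]. Existing bounds use a mixing time [1], [5], a lower bound on positive probabilities [6], [7], or, for unconstrained average cost, a bias span and a transient time [8]. They grow with the system being controlled. Factored learning replaces the number of states by the number of parameters but keeps the mixing time [9]. Horizon-free learning removes the horizon but keeps the number of states [10].

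The closest perturbation results are those of Solan [11] and Chatterjee [12]. They bound the effect of graph-preserving errors by a quantity linear in the number of states, and our general $N^2$ upper bound uses the same argument.

Rabin [13] studied the stability of probabilistic automata over all input words, which is an open-loop question. With feedback, forgetting under all input words is neither necessary nor sufficient for reusability (Section VI).

Three techniques are borrowed. Acting on a simulated copy of the system, coupled to the real one, is used by Hong et al. [14] under a synchronization assumption. Factorization forests were applied to probabilistic automata by Fijalkow, Gimbert and Oualhadj [15], and Lemma 4 is analogous to their lower bound lemma. Planning against a confidence set is robust dynamic programming [16], used for learning with known support in [17].

### C. Contributions

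- We define reusable graphs by two forbidden patterns, which can be detected from the human model alone.
- For reusable graphs, one data set of size $O(\epsilon^{-2}\log(1/\delta))$ suffices for every context (Theorem 1). The returned policy satisfies the formula almost surely. No unichain assumption or mixing time is used, and the human model need not mix.
- For all other graphs with enough actions of each type, every learner needs $\Omega(N^2\epsilon^{-2}\log(1/\delta))$ samples (Theorem 2), which matches the general upper bound. No intermediate growth rate occurs.

We know of no earlier characterization of the components that can be learned independently of their context under feedback control.

Section II collects preliminaries and Section III states the problem. Sections IV and V treat known and unknown models. Section VI gives examples and Section VII concludes.

## II. Preliminaries

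### A. Markov Decision Processes

A *move* of a finite MDP is a state–action pair. An *end component* is a nonempty set of moves whose successors lie among its own states and whose graph is strongly connected. Maximal end components (MECs) are disjoint [18]. A state that lies in none is counted as a MEC without moves.

A move is *internal* if it belongs to an end component, and a path is internal if all its moves are. Within a MEC, any state can be reached almost surely by internal moves. A policy is *positional* if it is a deterministic function of the current state.

For a word $u=a_1\cdots a_\ell$ of actions, write $P_u=P_{a_1}\cdots P_{a_\ell}$ for the product of the transition matrices. The recurrent classes of $P_u$ depend only on the graph.

**Lemma 1.** Consider an MDP with at most $n$ states whose positive probabilities are at least $p$.

(a) After a non-internal move from a MEC $E$, the process is never in $E$ again with probability at least $p^n$, under any policy. Hence the expected number of non-internal moves is at most $np^{-n}$.

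(b) Every path labelled $u$ that starts in a recurrent class of $P_u$ is internal.

*Proof.* (a) Fix a positional policy that maximizes the probability of reaching $E$ from every state. Suppose it reached $E$ almost surely from all successors of the move. Then $E$, the move, and the moves used on the way back would form an end component. So some successor has a path of fewer than $n$ steps, avoiding $E$, to a state from which this policy never reaches $E$. This gives the probability bound. Summing geometric bounds over the MECs gives the second claim.

(b) The moves on all paths labelled $u$ from that class form an end component. ∎

### B. Linear Temporal Logic

An LTL formula is represented by a deterministic Rabin automaton with pairs $(L_i,K_i)$, $1\le i\le r$ [18]. A run is accepted if, for some $i$, it visits $L_i$ finitely often and $K_i$ infinitely often. We always include the automaton in the state of the MDP. An *accepting maximal end component* (AMEC) for pair $i$ is an end component that is maximal among those avoiding $L_i$ and meeting $K_i$.

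### C. Three Known Results

**(F1)** In a finite zero-sum stochastic game with perfect information and mean cost, both players have positional strategies that are optimal from every state [19].

**(F2)** If corresponding transition probabilities of two Markov chains on $m$ states are within a factor $\kappa$ of each other, then corresponding entries of their Cesàro limits are within a factor $\kappa^{2m}$. This follows from the Markov chain tree theorem [20].

**(F3)** Given a morphism from nonempty words to a finite semigroup $\mathcal S$, every word has a factorization tree of height at most $9|\mathcal S|$. Its leaves are letters. Each inner node either has two children, or has children that are all mapped to the same idempotent [21].

## III. Modeling and Problem Formulation

### A. Modeling

**Definition 1 (Human model).** A *graph* $\mathcal G$ consists of a set $X$ of $n\ge2$ levels, a finite set of action types, and a nonempty set $\mathrm{Post}(x,a)\subseteq X$ for each level $x$ and type $a$. Each type has $d$ actions, which have the same successor sets but their own probabilities. Let $A$ be the set of all actions.

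A *human model* is a family $\theta=(P_a)_{a\in A}$ of stochastic matrices with these supports. For $0<p<1/n$, let $\Theta_p$ be the polytope of models whose positive entries are at least $p$. The norm $\|\cdot\|$ on models is the largest absolute entry.

In [1], the types are robot action, human action and repair, and different assembly steps have different probabilities.

**Definition 2 (Context).** A *context* is a finite MDP with states $S$, Rabin pairs $(L_i,K_i)_{i\le r}$ on $S$, a set $S_\pi\subseteq S$ whose visits complete a cycle, an initial state and level, and a cost $c(s,x,b)$. Each of its actions $b$ is either *private* or *shared* with an action $a\in A$.

In the composed MDP on $S\times X$, a shared action moves the context and the human model independently. A private action leaves the level unchanged, and its cost does not depend on the level.

This is the parallel composition of [1], except that the costs of shared actions need not be additive. As in the case study of [1], the formula refers to the task and the robot, and the human model blocks no action.

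### B. Problem Formulation

**Assumption 1.** The graph, $d$, $p$ and the context are known. The true model $\theta\in\Theta_p$ is unknown.

**Assumption 2.** Every path of the context visits $S_\pi$ at least once in any $D$ steps. Costs lie in $[0,1/D]$, so a cycle costs at most one.

**Assumption 3.** Some policy satisfies the Rabin condition almost surely.

**Remark 1.** Compared with [1], we drop the unichain assumption, the unique entrance of each AMEC and the mixing cycle. We add the bound $p$ and take the robot model as known.

Policies observe both coordinates and may use memory and randomization. A policy $\mu$ is *admissible* if it satisfies the Rabin condition almost surely. Its ACPC is
$$
J_\theta(\mu)=\limsup_{t\to\infty}\mathbb E\Big[\frac1{C_t}\sum_{j<t}c(s_j,x_j,b_j)\Big],
$$
where $C_t$ is one plus the number of completed cycles. Let $J^*_\theta$ be the infimum over admissible policies. The *size* of the context is $rD|S|$.

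A *sample* is an independent draw from $P_a(x,\cdot)$, at a move that the learner may choose adaptively.

**Problem 1.** Find the least number $m(N,\epsilon,\delta)$ of samples with which some learner achieves the following. For every context of size at most $N$ and every $\theta\in\Theta_p$, with probability at least $1-\delta$ it returns an admissible $\mu$ with $J_\theta(\mu)\le J^*_\theta+\epsilon$.

### C. Reusable Graphs

Two paths with the same label *meet* if they are at the same level at the same time.

**Definition 3.** A pair of distinct levels is *lasting* if there are paths from them, with the same possibly empty label, that never meet and end in different recurrent classes of $P_v$ for some nonempty word $v$. Write $x\approx y$ if $x=y$ or $(x,y)$ is not lasting.

**Lemma 2.** The relation $\approx$ is an equivalence. If a class has at least two levels, all successors of its levels under a given action lie in one class.

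*Proof.* Symmetry is clear. Suppose that $x\approx y\approx z$ and that $(x,z)$ is lasting, with witness paths labelled $w$ and word $v$. Take a path from $y$, labelled $wv^j$, that ends in a recurrent class of $P_v$. Extend the witness paths by $v^j$. They still do not meet, since their recurrent classes differ.

Suppose the path from $y$ meets one of them, and let it follow that path from the first meeting onward. Then $y$ forms a lasting pair with the start of the other path. If it meets neither, its recurrent class differs from at least one of theirs, and again we obtain a lasting pair. Both cases contradict $x\approx y\approx z$.

Finally, if $x\ne y$ and $x\approx y$, then by Definition 3 every successor of $x$ is equivalent to every successor of $y$ under the same action. Transitivity gives the second claim. ∎

The classes therefore form an MDP, the *quotient*, whose positive probabilities are at least $p$. Only singleton classes can have random moves in it.

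**Definition 4.** A *streak* is an internal cycle of the quotient, labelled $u$, whose starting class is transient for the quotient's matrix $P_u$.

A streak can be attempted any number of times, but it continues only by luck.

For the second pattern, consider pairs $(x,Y)$ with $\emptyset\ne Y\subseteq X$ and $x\notin Y$. Let $\mathcal W$ be the largest set of such pairs in which each $(x,Y)$ has an action $a$ satisfying
$$
(x',\mathrm{Post}(Y,a))\in\mathcal W\quad\text{for all }x'\in\mathrm{Post}(x,a). \tag{1}
$$
Thus $(x,\{y\})\in\mathcal W$ means that a controller that watches only a copy started at $x$ can keep it apart forever from a copy started at $y$.

**Definition 5.** An *audit* is a pair $x\approx y$ with $(x,\{y\})\in\mathcal W$. The graph is *reusable* if it has no streak and no audit.

Reusability can be decided in time $2^{O(n^2)}$ per action type. Enumerate the supports of the matrices $P_v$, find the lasting pairs by reachability, and compute $\mathcal W$ as a greatest fixed point. To find a streak, search over the start class, the current class and the support of the word read so far.

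## IV. Dynamic Task Assignment with Known Model

We first remove the cycle count and the Rabin condition by changing only the context.

Add a counter modulo $D$, pad every cycle to exactly $D$ steps with private steps of zero cost, and multiply all costs by $D$. The ACPC becomes a mean cost per step, with costs in $[0,1]$.

Next, delete the states from which almost sure acceptance is impossible, together with the actions that can lead to them. Admissible policies do not use these actions. The deletion does not depend on the level, since the level does not affect the transitions of the context.

We also use the standard fact that $J^*_\theta$ is approached by admissible randomized policies with finite memory. By [3], the optimum is computable and is the value of steering optimally into an AMEC of the composed MDP and minimizing the cost there. Playing a uniformly random action of that AMEC with small probability secures acceptance at an arbitrarily small loss.

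For $\zeta\in(0,1)$, define a context $\mathcal K^\zeta$ by adding a mode, which is *open*, $(i,\textit{due})$ or $(i,\textit{paid})$.

- The initial mode is open. When playing a move of an AMEC of the context for pair $i$, the controller may change from open to $(i,\textit{due})$. From then on, only moves of that AMEC are available.
- A visit to $K_i$ changes due to paid. At each step, paid changes to due with probability $\zeta$.
- A step has its original cost in a paid mode and cost $2$ otherwise.

If the original context has size at most $N$, then $\mathcal K^\zeta$ has at most $3N$ states. Let $v^\zeta_\theta$ be the unconstrained optimal mean cost of its composition with $\theta$. Its policies can be run on the original system by simulating the counter and the mode.

**Lemma 3.**

(a) From every state, some policy that ignores the level has mean cost below $2$, however the level evolves.

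(b) A positional policy whose mean cost is below $2$ from every state is admissible. Its ACPC is at most its mean cost.

(c) $v^\zeta_\theta\to J^*_\theta$ as $\zeta\to0$.

*Proof.* (a) Reach an AMEC, commit to it and play its moves uniformly at random. A positive fraction of the steps are then paid.

(b) Every recurrent class contains a state of mode $(i,\textit{paid})$ for some $i$. Since $\zeta>0$, it also contains a due state, and hence a state of $K_i$. It avoids $L_i$. The modified cost dominates the original one.

(c) Parts (a) and (b) give $v^\zeta_\theta\ge J^*_\theta$. Conversely, take an admissible finite-memory policy. Each reachable recurrent class of its Markov chain projects into an AMEC of the context, for a pair $i$ that the class satisfies. Commit to $i$ on entering the class. The expected waiting time for $K_i$ is bounded there, so the fraction of due steps is $O(\zeta)$. ∎

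## V. Dynamic Task Assignment with Unknown Model

### A. A Simulation Lemma Independent of the Context

Put
$$
\gamma=p^{4^n},\qquad h=9(n^22^{n^2}+1),\qquad M=n2^n .
$$
A *$p$-walk* reads a given word and moves along edges of the quotient, giving each successor conditional probability at least $p$. Its probabilities may depend on the past.

**Lemma 4.** Suppose there is no streak. If an internal path of the quotient labelled $w$ leads from $y$ to $y'$, then every $p$-walk from $y$ reading $w$ ends at $y'$ with probability at least $\gamma$.

*Proof.* Let $F_t$ be the set of classes reachable from $y$ by internal paths labelled by the first $t$ letters. Let $R_t$ be the set of classes that reach $y'$ by internal paths labelled by the remaining letters. Put $U_t=F_t\cap R_t$.

Each class in $U_{t-1}$ has all its successors in $F_t$ and at least one in $R_t$. Call step $t$ *lossy* if some such class has a successor outside $R_t$. We claim that if $(F_i,R_i)=(F_j,R_j)$ with $i<j$, then no step $t\in(i,j]$ is lossy.

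Let $u$ be the factor of $w$ between times $i$ and $j$, and let $z\in U_{t-1}$. It has an internal ancestor $z_0\in U_i$. Every class of $U_j=U_i$ has an internal $u$-predecessor in $U_i$. Following predecessors from $z_0$, we find an internal cycle labelled by a power of $u$.

This cycle is not a streak, so its starting class is recurrent for $P_u$. That class reaches $z_0$, so $z_0$ lies in a recurrent class $C$ of $P_u$.

By Lemma 1(b), all paths labelled $u$ from $C$ are internal. The set $R_i=R_j$ contains $z_0$ and is closed under internal $u$-predecessors, so $C\subseteq R_j$. Every successor of $z$ continues by an internal path into $C$ at time $j$, and therefore lies in $R_t$. This proves the claim.

The pairs $(F_t,R_t)$ at lossy steps are thus distinct, so there are at most $4^n$ lossy steps. The walk stays in the sets $U_t$ with probability at least $p$ at each of them, and surely at all other steps. The last set is $\{y'\}$. ∎

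For a path $\omega=x_0a_1x_1\cdots a_tx_t$ of the quotient, consider $p$-walks that start at time $j$ in $\mathrm{Post}(x_{j-1},a_j)$ and read $a_{j+1}\cdots a_t$. Let $\sigma_j(\omega)$ be the supremum of the probability that such a walk differs from $\omega$ at all times $j,\dots,t$. Put $W(\omega)=\sum_{j=1}^t\sigma_j(\omega)$.

**Lemma 5.** If there is no streak and $\omega$ has $\nu$ non-internal moves, then $W(\omega)\le(2\nu+1)\gamma^{-h}$.

*Proof.* The function $W$ is subadditive under concatenation and is at most one on a single step. It therefore suffices to prove $W\le\gamma^{-h}$ for internal paths.

Regard a path as a word of edges. Map it to the triple consisting of its first class, the support of the matrix of its label, and its last class. With a zero for incompatible products, these triples form a semigroup of size at most $n^22^{n^2}+1$. By (F3), it is enough to show that $W$ grows by a factor of at most $1/\gamma$ per level of the tree. For a binary node this follows from $2\le1/\gamma$.

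Let $\omega=\omega_1\cdots\omega_m$ be an idempotent node. Its factors are internal cycles at the same class $x$, and their matrices have the same transitive support. As there is no streak, $x$ lies in a recurrent class $C$ of that support.

By transitivity and Lemma 1(b), each member of $C$ has an internal path to $x$ with the label of any given factor. A walk that branches off inside $\omega_i$ is in $C$ at the end of that factor and of every later one. By Lemma 4, each later factor brings it to $x$ with conditional probability at least $\gamma$. Hence
$$
W(\omega)\le\sum_{i=1}^m(1-\gamma)^{m-i}\,W(\omega_i)\le\gamma^{-1}\max_iW(\omega_i).\qquad∎
$$

Given an estimate $\hat\theta$, let
$$
\mathcal U=\{\theta'\in\Theta_p:\|\theta'-\hat\theta\|\le\alpha/2\}, \tag{2}
$$
and assume that it is nonempty. The *robust game* is played on the composition with $\mathcal K^\zeta$. After each shared action is chosen, an opponent selects the distribution of the next level from the vertices of the polytope of rows allowed by $\mathcal U$.

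Let $\bar v^\zeta$ be the value of this game, which exists by (F1). The opponent can imitate any $\theta\in\mathcal U$ by randomizing, so $v^\zeta_\theta\le\bar v^\zeta$.

**Lemma 6.** For every $\theta\in\mathcal U$ and every $\zeta$,
$$
\bar v^\zeta\le v^\zeta_\theta+\Lambda\alpha .
$$
For any graph and contexts of size at most $N$, one can take $\Lambda=24nN/p$. For a reusable graph and contexts of any size, one can take
$$
\Lambda=\frac1p\Big[(2np^{-n}+1)\gamma^{-h}+Mp^{-2M}\Big]. \tag{3}
$$

*Proof.* Fix an optimal positional strategy of the opponent and an optimal positional policy $f$ for $\theta$. It suffices to find a reply to this opponent with mean cost at most $v^\zeta_\theta+\Lambda\alpha$.

For the general bound, reply with $f$. The two chains have at most $3nN$ states, and their probabilities are within a factor $1+\alpha/p$. By (F2), their mean costs differ by at most
$$
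\min\{2,\ 2(e^{6nN\alpha/p}-1)\}\le24nN\alpha/p .
$$

Now let the graph be reusable. Write $y_t$ for the real level. The controller keeps a *shadow level* $x_t$, with $x_0=y_0$, and plays $f(s_t,x_t)$.

At a shared action $a$, couple $P_a(x_t,\cdot)$ with the row chosen by the opponent. Use a maximal coupling if $x_t=y_t$, and the independent coupling otherwise. The controller implements this by drawing $x_{t+1}$ from its conditional law given the observed $y_{t+1}$.

Given the joint past, the shadow process $(s_t,x_t)$ always moves as the Markov chain of $f$ under $\theta$. Its mean cost is therefore $v^\zeta_\theta$. Moreover, conditioning on the entire shadow trajectory affects the next real step only through $x_{t+1}$. Under this conditioning:

- equal levels *split* at a given step with probability at most $\alpha/p$;
- while the levels differ, the real level moves according to the opponent's rows.

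The real and shadow costs differ by at most one, and only at shared steps with $x_t\ne y_t$. We count two kinds of such steps.

*Different classes.* If $x_t\not\approx y_t$, consider the last step at which the classes became different. By Lemma 2 this step was a split. Since then, the real class has followed a $p$-walk that avoids the shadow's class path $\omega$.

Given the shadow trajectory, the probability of this event is at most $(\alpha/p)W(\omega)$. Lemmas 5 and 1(a) give, for every $t$,
$$
\Pr(x_t\not\approx y_t)\le\frac\alpha p\,(2np^{-n}+1)\gamma^{-h}.
$$

*Different levels in one class.* By Lemma 2, such levels remain equivalent until they meet. Each split therefore leads to at most one phase of this kind.

Let $(x,y)$ be the current pair in such a phase. There is no audit, so $(x,\{y\})\notin\mathcal W$. Rank the pairs $(x,Y)$ outside $\mathcal W$ by the round in which the fixed-point computation removes them, with rank zero if $x\in Y$. Ranks are at most $M$. At positive rank, every action has a shadow successor that lowers the rank.

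With probability at least $p^M$, the shadow lowers the rank at every shared step until the rank is zero or the shared steps cease. If the rank reaches zero, some path from $y$ of length at most $M$ meets the shadow. Given the shadow trajectory, the real level follows that path, or meets the shadow earlier, with probability at least $p^M$.

Thus the phase lasts more than $M$ further shared steps with probability at most $1-p^{2M}$. It has at most $Mp^{-2M}$ shared steps in expectation. The first $t$ steps contain at most $t\alpha/p$ splits in expectation. Adding the two contributions gives (3). ∎

The shadow controller needs to know the opponent's probabilities, so it serves only in the proof. By (F1), a single policy achieves $\bar v^\zeta$ against all opponents.

### B. The Learning Algorithm

**Algorithm 1.** *Input:* $\mathcal G,d,p,\epsilon,\delta$, and $\Lambda$ from Lemma 6.

1. Put $\alpha=\epsilon/(3\Lambda)$. Sample every move $\lceil2\alpha^{-2}\ln(2n^2|A|/\delta)\rceil$ times. Let $\hat\theta$ be the empirical model.
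2. Form $\mathcal U$ by (2). If it is empty, replace $\hat\theta$ by any point of $\Theta_p$ and form it again. Choose $\theta^\circ\in\mathcal U$.
3. Given a context, halve $\zeta$ until $v^\zeta_{\theta^\circ}\le J^*_{\theta^\circ}+\epsilon/3$.
4. Return a positional policy that is optimal from every state of the robust game.

**Theorem 1.** For every graph, Algorithm 1 gives
$$
m(N,\epsilon,\delta)=O\big(N^2\epsilon^{-2}\log(2/\delta)\big).
$$
If the graph is reusable, it uses
$$
O\big(\epsilon^{-2}\log(2/\delta)\big)
$$
samples, and with probability at least $1-\delta$ its policies are $\epsilon$-optimal simultaneously for all contexts of all sizes. The policies are admissible for every outcome of the sampling. The implied constants depend only on $\mathcal G$, $d$ and $p$.

*Proof.* Step 3 terminates by Lemma 3(c). By Lemma 3(a), the robust value is below $2$ at every state. The returned policy $\mu$ is therefore admissible under $\theta^\circ$, by Lemma 3(b). It has finite memory, so its admissibility depends only on the graph.

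By Hoeffding's inequality, the true $\theta$ lies in $\mathcal U$ with probability at least $1-\delta$. This event does not involve the context. On it,
$$
v^{\zeta'}_{\theta^\circ}\le\bar v^{\zeta'}\le v^{\zeta'}_\theta+\epsilon/3\quad\text{for every }\zeta'.
$$
Letting $\zeta'\to0$ gives $J^*_{\theta^\circ}\le J^*_\theta+\epsilon/3$. Consequently,
$$
J_\theta(\mu)\le\bar v^\zeta\le v^\zeta_{\theta^\circ}+\frac\epsilon3\le J^*_{\theta^\circ}+\frac{2\epsilon}3\le J^*_\theta+\epsilon .\qquad∎
$$

**Corollary 1.** Suppose the context is composed with $g$ reusable models, with constants $\Lambda_1,\dots,\Lambda_g$ in (3). Suppose that the cost of a step depends only on the context and the levels of the models that take part in that step. Then the second conclusion of Theorem 1 holds when each model is sampled as in Algorithm 1, with $\Lambda=\sum_i\Lambda_i$ and $\delta/g$ in place of $\delta$.

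*Proof.* Let the opponent choose a row for each model, and give each model its own shadow. The estimates in Lemma 6 allow the rows to depend on the entire past, so they apply to each model separately. The errors add. ∎

For models of bounded size, the number of samples is thus polynomial in $g$, although the composed state space is exponential.

### C. The Lower Bound

Each forbidden pattern supplies a challenge that the controller can attempt repeatedly and cannot fake.

**Lemma 7.** Suppose that $\mathcal G$ is not reusable and $d\ge n^2$. There are a closed ball $\mathcal B\subseteq\Theta_p$, a finite MDP $\mathcal D$, a MEC $E$ of $\mathcal D$, a nonempty set $Z\subseteq E$ and a word $u$ with the properties below. The MDP $\mathcal D$ is either the quotient or the composition of the human model with a fixed deterministic context.

(a) Let $q_k(\theta)$ be the largest probability, over states of $E$ at which $u$ can be played, that the path labelled $u^k$ is internal and ends in $Z$. Then $q_k(\theta)^{1/k}\to\lambda(\theta)\in(0,1)$, and $\lambda$ is not constant on $\mathcal B$.

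(b) For each $\theta\in\mathcal B$ there is a *test*, namely a context of bounded size with costs in $[0,1/2]$. Its optimal mean cost under $\theta'\in\mathcal B$, from a state $z$ of $\mathcal D$, is
$$
c_0+c_1\tau(z)+O(\|\theta'-\theta\|).
$$
Here $\tau=0$ on $Z$ and $\tau=1$ on $E\setminus Z$. Everywhere, $\tau(z)$ is at least one minus the maximal probability of reaching $E$ from $z$ under $\theta'$. Moreover $c_0\ge0$, $c_0+c_1\le1/2$ and $c_1\ge\underline c>0$. All bounds are uniform on $\mathcal B$.

*Proof.* **Case 1: there is a streak.** Let $\mathcal D$ be the quotient and $E$ the MEC of the streak. Some move of the cycle is random, since otherwise its start would be recurrent. Rotate the cycle to begin with this move, and call its start $x_0$ and its label $u$.

The rotated cycle is still a streak. Indeed, if a class is recurrent for $P_{u'u''}$, then its $u'$-successors are recurrent for $P_{u''u'}$. By Lemma 2, $x_0$ is a single level. Put $Z=\{x_0\}$.

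Consider the classes of $E$ that reach $x_0$ by internal paths labelled by powers of $u$. Let $Q(\theta)$ be the matrix of probabilities of internal paths labelled $u$ between them. They are all transient for $P_u$, and $Q(x_0,x_0)>0$. Hence the spectral radius $\lambda$ of $Q$ lies in $(0,1)$. The column $x_0$ of $Q^n$ is positive, so $q_k^{1/k}\to\lambda$.

We now build the test. The first move of the streak has successors $x',y'$ that form a lasting pair. Take witness paths from them, of length $\ell$, ending in recurrent classes $C,C'$ of $P_v$. Let $f(z)$ be the probability of absorption in $C$ under $P_v$.

A *selection* of a type is a deterministic transition matrix supported on its edges. The witness paths never meet, so there are selections $\Phi_1,\dots,\Phi_\ell$ that realize both paths. Choose selections $\Psi,\Psi'$ of the type of the first move that send $x_0$ to $x'$ and $y'$ respectively, and agree elsewhere. Since $f=1$ on $C$ and $f=0$ on $C'$,
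$$
(\Psi-\Psi')\,\Phi_1\cdots\Phi_\ell\, f=\mathbf 1_{x_0}. \tag{4}
$$

The matrices with unit row sums supported on one type form an affine space of dimension less than $n^2$. As $d\ge n^2$, we can choose a small ball $\mathcal B$ on which the $d$ matrices of each type affinely span this space. Every selection is then an affine combination of them, with bounded coefficients. Expanding (4) gives
$$
\mathbf 1_{x_0}=\sum_w\beta_wP_wf,
$$
where $w$ ranges over words of length $\ell+1$. The sum $\beta=\sum_w|\beta_w|$ is at least one and is bounded on $\mathcal B$.

The test draws $w$ with probability $|\beta_w|/\beta$, plays it, and then repeats $v$ forever. It charges $\frac14-\frac14\operatorname{sign}(\beta_w)\mathbf 1_C$ at the first letter of each repetition, and $\frac14$ at all other steps. Its mean cost under $\theta$ is
$$
\frac14-\frac{\mathbf 1_{x_0}}{4|v|\beta}.
$$
Both $P_w$ and, by (F2), $f$ are Lipschitz on $\Theta_p$. So (b) holds with $\tau=1-\mathbf 1_{x_0}$.

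**Case 2: there is an audit $(x^*,y^*)$.** Take any ball $\mathcal B\subseteq\Theta_p$. For each $\rho=(x,Y)\in\mathcal W$, fix an action $a(\rho)$ satisfying (1), and draw edges from $\rho$ to the pairs in (1). Let $\Gamma$ be a bottom strongly connected component reachable from $(x^*,\{y^*\})$. Call its elements *reports*.

A state $(\rho,y)$ of $\mathcal D$ consists of the last report and the current level. An action is a successor $\rho'$ of $\rho$. It is shared with $a(\rho')$ and becomes the last report. The move is *truthful* if the first coordinate of $\rho'$ is $y$.

Truthful moves correspond to the edges of $\Gamma$ and form an end component. Let $E$ be the MEC containing them, and put $Z=E$. The test runs $\mathcal D$ forever and charges $1/2$ for each untruthful move. No truthful move exists outside $E$, so (b) holds with $c_0=0$, $c_1=1/2$ and no error term.

Call $(\rho,y)$, where $\rho=(x,Y)$, *doomed* if $y\in\mathrm{Post}(Y,a(\rho))$. A doomed state has no truthful move and has only doomed successors. It therefore lies outside $E$.

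Some doomed state is reachable from $E$. To see this, take a closed walk of $\Gamma$ at $(x,Y)$ with action word $v$, so that $\mathrm{Post}(Y,v)=Y$. Take $y\in Y$. The pair $(x,y)$ is reached from $(x^*,y^*)$ by paths that never meet, so it is not lasting.

If $Y$ were unreachable from $x$ under $P_v$, paths from $x$ and $y$ labelled by powers of $v$ could never meet. They could then be led into different recurrent classes, which is a contradiction. So reporting this walk repeatedly, starting from level $x$, puts the level in $Y$ at the end of some round with positive probability. The resulting state is doomed.

Thus from each state of $E$, some sequence of reports labels a non-internal path. Fix a report $\rho_0$, and build $u$ by treating the states $(\rho_0,y)\in E$ in turn. If all paths from the present state under the current word are internal, take the endpoint of one of them and append such a sequence. Finally, append reports leading back to $\rho_0$.

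Let $Q(\theta)$ be the matrix of probabilities of internal paths labelled $u$ between the states $(\rho_0,y)\in E$. Its row sums are below one, and $q_k$ is the largest row sum of $Q^k$. Also $q_k\ge p^{k|u|}$, because $u^k$ may happen to be truthful throughout. Again $q_k^{1/k}$ tends to the spectral radius $\lambda\in(0,1)$ of $Q$.

**The rate is not constant.** In either case, suppose $\lambda\equiv\lambda_0$ on $\mathcal B$. The polynomial $\det(\lambda_0I-Q(\theta))$ then vanishes on the whole affine hull of $\Theta_p$. Evaluate it at a point where every $P_a$ is a selection. There $Q$ is a zero–one matrix with at most one nonzero entry per row, so its eigenvalues are zero or roots of unity. This contradicts $0<\lambda_0<1$. ∎

**Theorem 2.** Suppose that $\mathcal G$ is not reusable and $d\ge n^2$. There are positive constants $c,\epsilon_0,N_0$, depending only on $\mathcal G$, $d$ and $p$, such that
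$$
m(N,\epsilon,\delta)\ge c\,N^2\epsilon^{-2}\ln(1/\delta)
$$
for all $N\ge N_0$, $\epsilon\le\epsilon_0$ and $\delta\le1/8$.

*Proof.* Take the objects of Lemma 7, and put $\eta=p^{|\mathcal D|}$, where $|\mathcal D|$ is the number of states. We define a context called the *race*, with $D=r=1$ and a trivial Rabin condition. It starts in $E$ and has two parameters, an integer $k$ and a probability $\xi$.

- In a free phase, the controller makes any moves of $\mathcal D$. It may call for an attempt whenever $u$ can be played.
- With probability $\xi$, the call loses the race. The controller may then make further moves and enter the test, with a surcharge $c_1\eta$ on every step.
- Otherwise, the context offers the letters of $u^k$ in order. The controller may return to the free phase at any time. After the last letter it may enter the test without a surcharge, which we call a *win*.

Calls, returns and entries are private actions. Every step outside the test costs one, and the test is never left. The race has $O(k)$ states.

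*The value of the race.* Ignore the error term of the test for now. Subtract $c_0$ from mean costs and divide by $c_1$. A run that never enters the test then costs at least one. We claim that the optimal cost is
$$
\frac{\eta\,\xi}{\xi+(1-\xi)q_k}. \tag{5}
$$

To attain (5), steer internally to the best starting state before each call. Abandon an attempt before any non-internal move, or at its end if the state is outside $Z$. After losing, steer into $Z$ before entering the test.

For the converse, call a non-internal move, or a win outside $Z$, a *foul*. By Lemmas 1(a) and 7(b), the conditional expected cost after the first foul is at least $\eta$. A run with no foul and no win also costs at least $\eta$.

Each call made before any foul loses with probability $\xi$, and leads to a win without a foul with probability at most $(1-\xi)q_k$. The total probability of such a win is therefore at most $(1-\xi)q_k/(\xi+(1-\xi)q_k)$. This proves (5).

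*Two close models.* Choose $\theta_0,\theta_1\in\mathcal B$ with $\lambda(\theta_0)<\lambda(\theta_1)$. For some $\kappa>0$ and all large $k$,
$$
\ln q_k(\theta_1)-\ln q_k(\theta_0)\ge\kappa k .
$$
Put $b=40\epsilon/(\underline c\,\eta)$, and choose $\epsilon_0$ so that $b\le1$. Cut the segment from $\theta_0$ to $\theta_1$ into $\lfloor\kappa k/b\rfloor$ equal parts. One part has endpoints $\theta,\theta'$ with
$$
q_k(\theta')\ge e^bq_k(\theta),\qquad\|\theta'-\theta\|=O(\epsilon/k).
$$

Use the test built for $\theta$, and choose $\xi/(1-\xi)=q_k(\theta)$. Then (5) equals $\eta/2$ under $\theta$. Under $\theta'$ it is at most $\eta/(1+e^b)\le\eta/2-\eta b/5$. Restoring the scale and the error term, the two optimal costs differ by at least $8\epsilon-O(\epsilon/k)$. This is at least $6\epsilon$ for large $k$.

*Reduction to testing.* Precede the race with one irreversible choice: enter it, or pay forever the average of these two optimal costs. An $\epsilon$-optimal policy enters with probability at most $1/3$ under $\theta$, and at least $2/3$ under $\theta'$. A successful learner thus distinguishes the models, with both error probabilities at most $\delta$.

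One sample has Kullback–Leibler divergence at most $n\|\theta'-\theta\|^2/p=O(\epsilon^2/k^2)$. The chain rule and the Bretagnolle–Huber inequality [22, Theorem 14.2] give
$$
m\cdot O(\epsilon^2/k^2)\ge\ln\frac1{4\delta}.
$$
Taking $k$ proportional to $N$ completes the proof. ∎

**Remark 2.** The hypothesis $d\ge n^2$ was used only to build the test for a streak. It is unnecessary when there is an audit. It is also unnecessary when some type leaves all levels unchanged, since the test can then repeat that action and charge $1/2$ outside $x_0$. The lower bound uses costs that depend jointly on the context state and the level.

## VI. Example

The trust and fatigue models of [1] each have levels $0,1,2$. A robot action moves trust to the same or an adjacent level, and a repair lowers it by one unless it is zero. The worker's assembly actions are private with respect to trust. Assembly by the worker and repair keep fatigue or raise it by one. Robot actions keep fatigue or lower it by one.

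Whatever actions are chosen, two independent copies of trust meet within two shared steps with probability at least $p^2$. For fatigue the probability is at least $p^3$. So neither graph has a lasting pair or an audit, and both quotients are single points. Both graphs are reusable.

Rows have at most three entries, so a split has unconditional probability at most $\alpha$ per step. The proofs of Lemma 6 and Corollary 1 then give
$$
\Lambda=2p^{-2}+2p^{-3}
$$
for the two models together. One calibration serves the formula $\square\lozenge\pi\wedge\square(\mathit{faulty}\to X\,\mathit{normal})$ of [1]. It also serves every other assembly plan, robot and formula allowed in Section III.

The following variants show where the boundary lies. The rates refer to dependence on $N$, with $d\ge9$ in the first variant and any $d$ in the others.

**1) Permanent exhaustion: $\Theta(N^2)$.** Delete the recovery edge from fatigue level $2$ to level $1$. All pairs become lasting. Working at level $0$ and resting at level $1$ form an end component. The loop at $0$ under work is then a streak.

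**2) A cost for low trust while the worker assembles: $\Theta(N^2)$.** This adds to the trust model a type that leaves all levels unchanged, so all pairs are lasting. A robot action followed by a repair labels the cycle $1\to2\to1$. The same word can take $1$ to $0$, and it keeps $0$ at $0$. The cycle is a streak.

**3) The same cost, with repairs that reset trust to zero: $O(1)$.** A word containing a repair has a matrix with identical rows, so every level on a cycle is recurrent. Every other word has an irreducible matrix or the identity matrix. There is no streak, and there is no audit because all pairs are lasting. This model is reusable although it can remember its level forever.

**4) Assistance that must match a preference: $\Theta(N^2)$.** Take levels $0,1$ and an absorbing level $\bot$. Action type $i\in\{0,1\}$ sends level $i$ randomly to $0$ or $1$, and sends level $1-i$ to $\bot$. Under every fixed action sequence, the model converges to $\bot$ at a uniform exponential rate. No pair is lasting and there is no streak. However, $(0,\bot)$ is an audit, so the model is not reusable.

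## VII. Conclusion

The graph of a human model decides whether it can be learned once for all tasks. If it has no streak and no audit, the number of samples is independent of the task, the robot, the formula and any mixing time. Otherwise, given enough actions of each type, that number is quadratic in the size of the context.

Several questions remain open. We have not classified streaks when a type has few actions, or when the costs are restricted to be additive. The constant (3) is doubly exponential in the number of levels, and we do not claim that the robust game can be solved in polynomial time. Formulas that refer directly to the worker's state require a separate characterization.
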